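# Exact Conditions and Guaranteed Levels of Finite Excitation for Frozen-Gain Adaptive Control of MIMO Systems with Unknown Control Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive law can do without knowledge of the control matrix if it keeps its gains frozen until the regressor becomes finitely exciting (FE). Which references guarantee that this happens has been an open problem. It is solved here for linear time-invariant plants with $n$ states and $m$ inputs. The plants are matched to a controllable reference model with a full-rank input matrix, and the initial feedforward gain is invertible. Firstly, the references that excite every such plant from every initial state are characterized exactly, as are those that excite almost every plant. Secondly, a lower bound on the excitation level is proved. It has absolute constants and holds for stable and unstable loops from any initial state. It shows that $m$ pulses, spaced according to the reference model alone, give every matched plant the Gramian of the ideally tuned loop, up to one unavoidable mismatch factor. Thirdly, over all systems of order $n$ with a prescribed passband, a time–bandwidth product of order $mn$ separates the optimal level from levels exponentially small in $n$.

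**Keywords:** finite excitation, MIMO systems, unknown control matrix, sufficient richness, fundamental lemma, exponential stability.

## 1. Introduction

In classical model reference adaptive control (MRAC), parameter convergence rests on persistent excitation of the regressor. That condition is usable because, for a single input, it reduces to counting the spectral lines of the reference (Boyd and Sastry, 1986). Laws with memory, such as concurrent learning (Chowdhary and Johnson, 2010), need only finite excitation. However, FE is usually imposed on the closed-loop trajectory, which depends on the unknown plant.

This matters most when the control matrix is unknown. The law of Glushchenko and Lastochkin (2022) gives exponential convergence for such plants. Its gains do not move until the regressor is FE, so without excitation even boundedness may be lost. Its authors ask for conditions on the reference that ensure FE for the whole class of MIMO plants, and for a generic plant.

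The closest results concern open-loop experiments. Sufficient richness conditions go back to Green and Moore (1986), and multivariable frequency conditions to de Mathelin and Bodson (1990). By the lemma of Willems et al. (2005), an input that is persistently exciting of order $n+1$ excites every controllable discrete-time plant. Continuous-time versions are given by Lopez and Müller (2022) and Rapisarda et al. (2023). Shakouri et al. (2025) prove a discrete-time converse over all controllable plants, and Markovsky et al. (2023) describe the exceptional initial states for a single input. The matched plants form a smaller class, for which the order-$(n+1)$ condition turns out not to be necessary. Wang et al. (2025) give exact conditions for discrete-time MRAC, but on the collected data, and they redesign the input online to meet them.

In the presence of disturbances the excitation level matters as well. Quantitative versions of the lemma are proved by Coulson et al. (2023) and Berberich et al. (2023). They concern discrete time, and their constants are built from the matrices of the unknown plant.

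The contribution of this paper, for loops with frozen gains, has three parts:

1. The references that give FE for all matched plants, and for almost all of them, are characterized (Theorems 1 and 2). This yields a necessary and sufficient condition for convergence of the above adaptive law over the whole class (Theorem 6).
2. An excitation inequality with absolute constants is proved for arbitrary linear systems and initial states (Theorem 3). It gives an asymptotically sharp level for the matched class, which is robust to small disturbances (Theorem 4).
3. The time needed to excite well all systems of order $n$ with a given passband is found up to a constant factor (Theorem 5).

Section 2 states the problem and Section 3 presents the main results. Section 4 treats the adaptive loop, and Section 5 gives examples. The proofs are collected in the Appendix.

***Notation.*** $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. $\|\cdot\|_2$ is the norm of $L_2(0,T)$, and $\|\cdot\|_\infty$ is the supremum on the imaginary axis. The operator $\partial=d/dt$ acts on distributions on $(0,T)$. Polynomials are real, and the degree of a polynomial vector is the largest degree of its entries. A nonzero polynomial row $q$ *annihilates* $r$ if $q(\partial)r=0$.

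The *order* $\operatorname{ord} r$ is the dimension of the span of all derivatives $r_i^{(k)}$, $k\ge0$. It is finite exactly for exponential polynomials. For a multisine it is the number of spectral lines, two per nonzero frequency.

***Definition 1.*** *A regressor $\Phi$ is FE on $[0,T]$ if $\int_0^T\Phi\Phi^{\mathrm T}dt>0$, that is, if its components are linearly independent there.*

## 2. Problem Statement

The plant and the reference model are
$$\dot x=Ax+Bu,\qquad \dot x_{ref}=A_{ref}x_{ref}+B_{ref}r, \tag{1}$$
where $x\in\mathbb R^n$, $u,r\in\mathbb R^m$, and $r$ is locally square integrable. The matrices $A$, $B$ and the state $x(0)$ are unknown. The regressor is $\Phi=\operatorname{col}(x,u)$.

***Assumption 1.*** *$A_{ref}$ is Hurwitz, $\operatorname{rank}B_{ref}=m$, and $(A_{ref},B_{ref})$ is controllable. Its controllability indices are $1\le\nu_1\le\dots\le\nu_m$, with sum $n$.*

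A plant is *matched* if
$$A+BK_x=A_{ref},\qquad BK_r=B_{ref}$$
for some $\theta^{\mathrm T}=[K_x\;K_r]$. Matched plants are parameterized by an arbitrary $K_x$ and an invertible $K_r$. "Almost every plant" refers to Lebesgue measure on these parameters.

The control law is
$$u=\hat K_xx+\hat K_rr, \tag{2}$$
with parameter error $\tilde\theta^{\mathrm T}=[\tilde K_x\;\tilde K_r]=[\hat K_x-K_x\;\;\hat K_r-K_r]$. In Section 3 the gains stay at their initial values.

***Assumption 2.*** *$\hat K_r(0)$ is invertible.*

This loses nothing, because $b^{\mathrm T}\hat K_r=0$ gives $b^{\mathrm T}(u-\hat K_xx)\equiv0$ and excludes FE. Both assumptions hold throughout.

***Definition 2.*** *A reference is universal on $[0,T]$ if, with frozen gains, $\Phi$ is FE on $[0,T]$ for every matched plant and every $x(0)$.*

***Goal.*** *It is required to describe the universal references and those that excite a generic plant, and to bound the excitation level independently of $x(0)$.*

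## 3. Main Result

### 3.1 Excitation of the whole class

Let $q$ be a nonzero polynomial row of length $m$. Let $\varepsilon_1\le\dots\le\varepsilon_{m-1}$ be its right minimal indices, which are the column degrees of a minimal polynomial basis of $\{v:qv=0\}$. Let $h$ be the first index with $\varepsilon_h>\nu_h$, and let $h=m$ if there is none. Put
$$\mu_i=\begin{cases}\varepsilon_i,&i<h,\\ \nu_h,&i=h,\\ \min\{\varepsilon_{i-1},\nu_i\},&i>h.\end{cases} \tag{3}$$

***Definition 3.*** *The row $q$ is critical if $\deg q\le\mu_1+\dots+\mu_m$.*

Every row of degree at most $\nu_1$ is critical, and no row of degree above $n$ is. If all indices $\nu_i$ equal $\nu$, then $\sum\mu_i=\nu+\sum\min\{\varepsilon_i,\nu\}$, and criticality takes the form
$$\deg q\le\dim\operatorname{span}\{s^kq_i(s):\ 0\le k<\nu,\ 1\le i\le m\}. \tag{4}$$

***Theorem 1.*** *A reference is universal on $[0,T]$ if and only if no critical row annihilates it on $(0,T)$.*

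So the reference model enters only through its controllability indices, and the initial gains do not enter at all.

***Corollary 1.***

1. *A piecewise constant reference with finitely many jumps in $(0,T)$ is universal if and only if these jumps span $\mathbb R^m$.*
2. *Let $r_1,\dots,r_m$ be exponential polynomials with pairwise disjoint sets of exponents. If $\operatorname{ord}r_j>\nu_{m-j+1}+\dots+\nu_m$ for all $j$, then $r$ is universal.*
3. *If all $\nu_i$ are equal, the least order $N_*$ of a universal reference satisfies*
$$\max\Big\{n+m,\ \frac{(m-1)(m-2)}{4m}\,n\Big\}\le N_*\le\frac{m+1}{2}\,n+m .$$

Thus $m$ steps suffice for any $n$. With equal indices, a universal multisine needs a number of lines of order $mn$.

### 3.2 Excitation of a generic plant

***Theorem 2.*** *If the components of $r$ are linearly dependent on $[0,T]$, then $\Phi$ is not FE there for any plant or initial state. If they are independent, then:*

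1. *for each $x(0)$, $\Phi$ is FE on $[0,T]$ for almost every matched plant;*
2. *if $\operatorname{ord}r\ge n+m$, then for almost every matched plant $\Phi$ is FE on $[0,T]$ for all $x(0)$;*
3. *if $\operatorname{ord}r<n+m$, then almost every matched plant has an initial state for which $\Phi$ is not FE on $[0,T]$.*

The single-input rule of one spectral line per regressor component therefore survives for generic MIMO plants. By Corollary 1, it can fall short by a factor of order $m$ for the whole class.

### 3.3 Excitation level

Consider first an arbitrary system of order $n\ge1$ with a scalar output:
$$\dot x=A_cx+B_cr,\qquad y=a^{\mathrm T}x+b^{\mathrm T}r,\qquad H(s)=a^{\mathrm T}(sI-A_c)^{-1}B_c+b^{\mathrm T}. \tag{5}$$
Neither stability nor controllability is assumed.

Let $r$ have bounded variation on $[0,T]$. For $\beta\ge0$ and an interval $\mathcal I\subseteq\mathbb R$, define
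$$E(\omega)=\operatorname{col}\Big(1,\ \int_{(0,T)}e^{-\mathrm i\omega t}(dr+\beta r\,dt),\ e^{-\mathrm i\omega T}\Big),$$
$$\mathcal D=\sup_{\omega_1,\omega_2\in\mathcal I}\Big\|\int_{\omega_1}^{\omega_2}(EE^*-I_{m+2})\,d\omega\Big\| .$$
The *discrepancy* $\mathcal D$ is computed from the reference alone. It measures how far the cumulative periodogram of $\dot r+\beta r$, bordered by impulses at both ends of the interval, is from that of a white signal.

***Theorem 3.*** *Let $w$ be a bounded, integrable, locally Lipschitz function on $\mathcal I$ with finite total variation $\operatorname{Var}w$. Suppose that $0\le w(\omega)\le\|H(\mathrm i\omega)\|^2/(\omega^2+\beta^2)$ almost everywhere, and that $\mathcal D<\infty$. Then for every $x(0)$*
$$\|y\|_2^2\ \ge\ \alpha:=\frac1{2\pi}\Big[\int_{\mathcal I}w\,d\omega-\mathcal D\,\big(\operatorname{Var}w+10\,n\sup w\big)\Big]. \tag{6}$$
*If $\alpha\ge0$ and (5) is driven by $r+\delta r$ with $\delta r\in L_2$, then*
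$$\|y\|_2\ge\sqrt\alpha-\sup_{\mathcal I}\sqrt{w(\omega)(\omega^2+\beta^2)}\;\|\delta r\|_2 . \tag{7}$$

A reference with small discrepancy is obtained by pulsing the channels in turn:
$$r_k(t)=\begin{cases}0,&t<k\tau,\\ e^{-\beta(t-k\tau)},&t\ge k\tau,\end{cases}\qquad k=1,\dots,m,\qquad T=(m+1)\tau. \tag{8}$$
For $\beta=0$ this is the ordinary step test. It is shown in the Appendix that (8) has $\mathcal D\le2\pi/\tau$ on $\mathcal I=\mathbb R$.

To apply this to (1), fix $\beta>0$ and introduce
$$Z(s)=\begin{bmatrix}(sI-A_{ref})^{-1}B_{ref}\\ I\end{bmatrix},\qquad W=\frac1{2\pi}\int_{\mathbb R}\frac{Z(\mathrm i\omega)Z(\mathrm i\omega)^*}{\omega^2+\beta^2}\,d\omega,$$
$$\vartheta=\sup_\omega\frac{\|W^{-1/2}Z(\mathrm i\omega)\|^2}{\omega^2+\beta^2}.$$
Controllability gives $W>0$. The time constant $\vartheta$ depends only on the reference model and $\beta$. The plant enters through
$$W_*=JWJ^{\mathrm T},\qquad J=\begin{bmatrix}I&0\\K_x&K_r\end{bmatrix},\qquad \kappa=\|I-\hat K_r^{-1}\tilde\theta^{\mathrm T}Z\|_\infty .$$
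Here $W_*$ is the total Gramian of $\Phi$ that the *ideally tuned* loop would collect in $m$ separate, infinitely long pulse experiments from rest. The mismatch factor $\kappa$ equals $1$ for the ideal gains.

***Theorem 4.*** *Let the gains be frozen on $[0,T]$ and let $r$ be given by (8). For every matched plant, whether or not the frozen loop is stable, and for every $x(0)$,*
$$\int_0^T\Phi\Phi^{\mathrm T}dt\ \ge\ \Big(1-\frac{14\,n\vartheta}{\tau}\Big)\frac{W_*}{\kappa^2}. \tag{9}$$
*Now let the plant be disturbed, $\dot x=Ax+Bu+f$. Let $\dot x_f=A_{ref}x_f+f$ with $x_f(0)=0$, and suppose that $\tau\ge28\,n\vartheta$ and*
$$\eta:=\|W^{-1/2}Z\|_\infty\|\hat K_r^{-1}\tilde K_xx_f\|_2+\kappa\,\|W^{-1/2}\operatorname{col}(x_f,0)\|_2\le\tfrac15 .$$
*Then $\int_0^T\Phi\Phi^{\mathrm T}dt\ge W_*/(4\kappa^2)$, and the minimizer of $\|\dot x-\hat Ax-\hat Bu\|_2$ satisfies*
$$\big\|[\hat A-A\;\;\hat B-B]\,W_*^{1/2}\big\|_F\le2\kappa\|f\|_2 . \tag{10}$$
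*The same bounds hold if the pulses in (8) are replaced by unit steps.*

The factor $\kappa^{-2}$ cannot be improved. If $\hat K_x=K_x$, $\hat K_r=K_r/\kappa$ and $x(0)=0$, the Gramian produced by (8) tends to $W_*/\kappa^2$ as $\tau\to\infty$.

By Corollary 1, FE itself can be reached in an arbitrarily short time, whereas Theorem 4 uses a time proportional to $mn$. Over all systems of order $n$, such a time is unavoidable. Define
$$\alpha_*(T)=\sup_{0\ne r\in L_2}\ \inf\ \frac{m\|y\|_2^2}{\|r\|_2^2}.$$
The infimum runs over all initial states and all systems (5) of order $n$ with $\|H(\mathrm i\omega)\|^2\ge\frac12$ for $|\omega|\le\beta$.

***Theorem 5.*** *Let $n\ge2$, $1\le m\le n$ and $\beta>0$. Then $\alpha_*(T)\le1$ for all $T$, and*
$$\alpha_*(T)\ge\tfrac1{12}\ \ \text{if}\ \ \beta T\ge70(m+1)n,\qquad\quad \alpha_*(T)\le m\,e^{-n/4}\ \ \text{if}\ \ \beta T\le\tfrac{mn}{64}.$$

*Proofs of Theorems 1–5 and Corollary 1 are given in the Appendix.*

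## 4. Stability Analysis and Some Remarks

In the disturbance-free case, the law of Glushchenko and Lastochkin (2022) has the following closed-loop description. Let $\dot{\bar\Phi}=-l\bar\Phi+\Phi$ with $\bar\Phi(0)=0$, and let $\bar\varphi=\operatorname{col}(\bar\Phi,e^{-lt})$. The law computes from measurements the signals
$$\varphi(t)=\det\int_0^te^{-k(t-t')}\bar\varphi\bar\varphi^{\mathrm T}dt',\qquad \Omega(t)=\det(B^{\mathrm T}B)^2\int_0^te^{-\sigma t'}\varphi^{4m}\,dt',$$
where $l,k,\sigma>0$. It adjusts the gains so that
$$\dot{\tilde\theta}=\begin{cases}0,&\Omega=0,\\ -\big(\gamma_0(\|x\|^2+\|r\|^2)+\gamma_1\big)\tilde\theta,&\Omega>0.\end{cases} \tag{11}$$
The augmented error is $\xi=\operatorname{col}(x-x_{ref},\operatorname{vec}\tilde\theta)$.

***Theorem 6.*** *Let $r$ be bounded on $[0,\infty)$, $\gamma_0\ge0$ and $\gamma_1>0$. The following are equivalent:*

1. *for every matched plant and every $x(0)$, each solution of (1), (2), (11) on $[0,\infty)$ satisfies $\xi(t)\to0$;*
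2. *no critical row annihilates $r$ on $(0,\infty)$.*

*In this case adaptation starts before a time $T$ that depends only on $r$ and $n$, and*
$$\|\xi(t)\|\le Ce^{-\lambda t}\|\xi(0)\|.$$
*Here $\lambda>0$ depends only on $A_{ref}$ and $\gamma_1$. The constant $C$ depends also on $T$ and on upper bounds for $\|B\|$, $\|\tilde\theta(0)\|$, $\|x_{ref}\|$ and $\|r\|$, but not on $x(0)$.*

*The proof of Theorem 6 is given in the Appendix.*

***Remark 1.*** The law (11) starts as soon as the level is positive, however small it is. To obtain the level (9), the start has to be postponed until $T$. This also removes any question about existence of solutions at the switching instant. An unstable frozen loop may grow considerably before $T$, and a small transient is not claimed.

***Remark 2.*** Theorem 3 uses neither matching nor state measurement. It applies to any linear combination of regressor components in a time-invariant loop, including filtered input–output regressors, with $n$ the total order of the loop.

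***Remark 3.*** For laws that move the gains before excitation, the following sufficient condition remains: $\Phi$ is FE if $u$ is piecewise continuous and its jumps span $\mathbb R^m$. Indeed, $a^{\mathrm T}x+b^{\mathrm T}u=0$ then forces $b=0$. Differentiation gives the new relation $a^{\mathrm T}Ax+a^{\mathrm T}Bu=0$. By induction $a^{\mathrm T}A^kB=0$ for all $k$, so $a=0$.

## 5. Examples

The aircraft reference model used by Glushchenko and Lastochkin (2022) has $n=4$ and $\nu_1=\nu_2=2$. By (3), a row $[q_1\;q_2]$ is critical exactly when $\deg q\le4$ and $\deg\gcd(q_1,q_2)\le2$.

Their reference is $r_1=1$, $r_2=0.5(1-e^{-10t})$. Its components are independent, so part 1 of Theorem 2 is consistent with their successful simulation. Its order is only $2<6$. Hence almost every matched plant has an initial state from which adaptation never starts.

By Corollary 1, unit steps in the two channels at two different positive times are universal. So is
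$$r_1=1+\sin t,\qquad r_2=e^{-t}+\sin2t+\sin3t .$$
This reference has the annihilator $[s^3+s\;\;0]$ of degree less than $n$, so it is not persistently exciting of order $n+1$.

A lack of excitation can also destroy boundedness. Take $A_{ref}=-I_2$, $B_{ref}=I_2$, $\hat K_x(0)=0$, $\hat K_r(0)=I_2$, and the matched plant
$$\dot x_1=x_1+u_2,\qquad \dot x_2=-10x_2+5u_1,\qquad x(0)=0.$$
With $r_1=1$ and $r_2=0.5(1-e^{-10t})$, the frozen loop has $x_2\equiv u_2$. It is therefore a solution of (11) with $\Omega\equiv0$, and $x_1$ diverges along it.

## 6. Conclusion

For matched MIMO plants under frozen gains, the FE requirement on the trajectory has been replaced by exact conditions on the reference. A test of $m$ pulses or steps, designed from the reference model alone, has been shown to give an explicit excitation level for every matched plant and initial state.

Two questions remain open. One is the exact value of $N_*$ in Corollary 1. The other is whether the lower bound on the duration in Theorem 5 persists within one matched class with bounded $\kappa$.

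## Appendix

Two standard facts on polynomial matrices are used (Forney, 1975; Kailath, 1980, Ch. 6). A matrix is *reduced* if the leading coefficients of its columns are independent.

**(F1)** Every submodule of $\mathbb R[s]^m$ has a reduced basis. Its sorted column degrees are unique, and they are termwise at most the sorted degrees of any independent family in the submodule. For a nonsingular square basis $D$, the codimension of the submodule is $\deg\det D$. This equals the sum of the column degrees exactly when $D$ is reduced.

**(F2)** Let $q=gp$, where the entries of the row $p$ are coprime, and let $N$ be a reduced basis of $\ker q$. Then $N(s)$ has full column rank for all complex $s$. Its signed maximal minors form a nonzero constant multiple of $p$, and $\sum\varepsilon_i=\deg p$.

### Proof of Theorem 1

*Step 1: polynomial form of the loop.* Put $v=K_r^{-1}(u-K_xx)$. Then
$$\dot x=A_{ref}x+B_{ref}v,\qquad \hat K_rr=K_rv-\tilde K_xx,\qquad \Phi=J\operatorname{col}(x,v). \tag{A1}$$
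By the Brunovský form, the solutions of the first equation are parameterized by a free signal $\zeta$ with $m$ components. The state $x$ is an invertible linear function of the $\zeta_i^{(k)}$ with $k<\nu_i$. Moreover, $v=L_1x+L_2(\zeta_i^{(\nu_i)})_{i}$ with $L_2$ invertible.

The second equation becomes $D(\partial)\zeta=r$, where $D$ is reduced with column degrees $\nu_i$. As $(K_x,K_r)$ varies, every such $D$ occurs exactly once. So $r$ fails to be universal exactly when
$$D(\partial)\zeta=r,\qquad c(\partial)\zeta=0 \tag{A2}$$
is solvable for some such $D$ and some nonzero row $c$ with $\deg c_i\le\nu_i$.

A unimodular row transformation brings $\operatorname{col}(D,c)$ to a nonsingular square block above a zero row. The last row $[q\;\;{-d}]$ of this transformation satisfies
$$qD=dc,\qquad \gcd(q_1,\dots,q_m,d)=1, \tag{A3}$$
and (A3) determines it up to a constant. A nonsingular polynomial matrix in $\partial$ is surjective on distributions on an interval. Hence (A2) is solvable if and only if $q(\partial)r=0$.

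It remains to show that the rows $q$ occurring in (A3) are exactly the critical ones.

*Step 2: (A3) implies that $q$ is critical.* The row $q/d=cD^{-1}$ is nonzero and proper, so $\deg q\le\deg d$. By coprimeness, the map $z\mapsto qz \bmod d$ from $\mathbb R[s]^m$ to $\mathbb R[s]/(d)$ is onto. Its kernel $\Lambda$ therefore has codimension $\deg d$.

Let $D'$ be a reduced basis of $\Lambda$ with sorted degrees $\mu_i'$, so that $\sum\mu_i'=\deg d$. The columns of $D$ and of $N$ lie in $\Lambda$. By (F1), $\mu_i'\le\nu_i$ for all $i$, and $\mu_i'\le\varepsilon_i$ for $i<m$.

Suppose that $\mu'_{j+1}>\varepsilon_j$ for some $j$ with $h\le j<m$. Since $D'$ is reduced, the first $j$ columns of $N$ are polynomial combinations of the first $j$ columns of $D'$. By (F2), the $j\times j$ coefficient matrix is nonsingular at every $s$, so it is unimodular. The two families are then reduced bases of one module, which gives $\varepsilon_h=\mu_h'\le\nu_h$. This contradicts the definition of $h$.

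Thus $\mu_i'\le\mu_i$ for all $i$, and $\deg q\le\sum\mu_i$.

*Step 3: every critical $q=gp$ occurs in (A3).* Put $\ell=\sum\mu_i-\sum\varepsilon_i$. Criticality means $\ell\ge\deg g$. Let $X$ be the $m\times(m-1)$ matrix whose $j$th column is the unit vector $e_j$ for $j<h$, and is
$$s^{\varepsilon_j-\mu_j}e_j+(s-1)^{\varepsilon_j-\mu_{j+1}}e_{j+1}\qquad\text{for } j\ge h .$$
The exponents are nonnegative by (3).

Let $c^0$ be the row of signed maximal minors of $X$. Then $c_i^0=0$ for $i<h$, and for $i\ge h$
$$c^0_i=\pm\prod_{h\le j<i}s^{\varepsilon_j-\mu_j}\prod_{i\le j<m}(s-1)^{\varepsilon_j-\mu_{j+1}},\qquad\deg c_i^0=\mu_i-\ell .$$
These entries are coprime, so $c^0$ generates the left kernel of $X$.

Right multiplication by $X$ maps rows with degree bounds $(\mu_i)$ to rows with degree bounds $(\varepsilon_j)$. The dimension of the first space exceeds that of the second by $\ell+1$. The kernel consists of the rows $tc^0$ with $\deg t\le\ell$, so it also has dimension $\ell+1$. The map is therefore onto, and there is a square $D'$ with column degrees at most $\mu_i$ such that $D'X=N$.

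Since $pD'X=0$, we have $pD'=dc^0$ for a polynomial $d$ with $\deg d\le\deg p+\ell=\sum\mu_i$. We may add $zc^0$ to $D'$ for any column $z$ of degree at most $\ell$, which adds $pz$ to $d$. As $p$ vanishes nowhere, a generic $z$ makes $d$ coprime to $g$ and of degree exactly $\sum\mu_i$.

Choose a polynomial column $z_0$ with $c^0z_0=1$. Then $[X\;z_0]$ is unimodular. By (F2), up to nonzero constant factors,
$$\det D'=\det[N\;\;D'z_0]=pD'z_0=d.$$
Hence $D'$ is reduced with column degrees $\mu_i$. With $\Pi=\operatorname{diag}(s^{\nu_i-\mu_i})$, the pair $D=D'\Pi$, $c=gc^0\Pi$ has the required degrees and satisfies (A3). ∎

The proof is unchanged on $(0,\infty)$, with FE read as linear independence on that interval.

### Proof of Theorem 2

The frozen loop is
$$\dot x=A_cx+B_cr,\qquad A_c=A_{ref}+B_{ref}F,\qquad B_c=B_{ref}G,$$
where $F=K_r^{-1}\tilde K_x$ and $G=K_r^{-1}\hat K_r$. The map $(K_x,K_r)\mapsto(F,G)$ is a diffeomorphism, and $\Phi$ is an invertible linear image of $\operatorname{col}(x,r)$. This proves the first assertion.

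For the rest, independence of the components of $\operatorname{col}(x,r)$ is studied for all $(F,G)$, including singular $G$. By Heymann's lemma (Kailath, 1980), some $F$ makes $(A_c,B_{ref}e_1)$ controllable. Pole placement then shows that, for any distinct real $\lambda_j$ and any $g\in\mathbb R^m$, some $(F,G)$ gives the loop the modal form
$$\dot x_j=\lambda_jx_j+\rho,\qquad \rho=g^{\mathrm T}r. \tag{A4}$$

*Part 1.* For fixed $x(0)$, the Gram determinant of $\operatorname{col}(x,r)$ is real analytic in $(F,G)$. It suffices to find one point where it is nonzero.

By Titchmarsh's convolution theorem, the functions $e^{\lambda t}*r_1$, $\lambda\in\mathbb R$, are independent on $[0,T]$. Choose $n$ of them that are independent jointly with $r_1,\dots,r_m$. In (A4) take $g=Me_1$. As $M\to\infty$, the functions $x_j/M$ tend to the chosen ones, so the determinant is nonzero for large $M$.

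*Part 2.* Let $\chi=\det(sI-A_c)$. Apply $\chi(\partial)$ to a relation between the components of $x$ and $r$. This gives the same relation between the $n+m$ components of
$$\operatorname{adj}(\partial I-A_c)B_cr,\qquad\chi(\partial)r. \tag{A5}$$
These distributions do not involve $x(0)$. They lie in a fixed finite-dimensional space and depend polynomially on $(F,G)$. So one point where they are independent suffices.

Let $\mathcal R$ be the $\mathbb R[\partial]$-module generated by the $r_i$. If $\operatorname{ord}r$ is finite, a generic $\rho=g^{\mathrm T}r$ contains every exponent of $r$ with its highest multiplicity, and so generates $\mathcal R$. Otherwise some $\rho=r_i$ has infinite order. In both cases $\operatorname{ord}\rho\ge n+m$.

Being finitely generated, $\mathcal R$ contains $e^{\lambda t}$ for only finitely many $\lambda$. Take $n+m$ other distinct real numbers $\lambda_j$ and put $\psi=\prod(s-\lambda_j)$. The distributions $\psi(\partial)r_i$ are independent, because $\psi(\partial)$ is injective on $\mathcal R$. The $n+m$ distributions $(\psi/(s-\lambda_j))(\partial)\rho$ are independent, because $\operatorname{ord}\rho\ge n+m$.

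Hence $n$ members of the second family are independent jointly with the first family. Use the corresponding $\lambda_j$ in (A4). The selected distributions are the images of (A5) under $(\psi/\chi)(\partial)$, so the components of (A5) are independent.

*Part 3.* For almost every $F$, no eigenvalue of $A_c$ is an exponent of $r$. The loop then has a solution with all components in $\mathcal R$, and $\dim\mathcal R<n+m$. ∎

### Proof of Corollary 1

*Part 1.* If $q(\partial)r=0$, the most singular term at each jump shows that the leading coefficient of $q$ is orthogonal to that jump. So spanning jumps exclude all annihilators. If $b\ne0$ is orthogonal to all jumps, then $sb^{\mathrm T}$ is a critical annihilator.

*Part 2.* Let $q$ annihilate $r$, and let $q_j$ be its last nonzero entry. Since the exponents are disjoint, $q_j(\partial)r_j=0$, so $\deg q\ge\operatorname{ord}r_j$. On the other hand, $\varepsilon_i=0$ for $i\le m-j$. Hence $\sum\mu_i\le\nu_{m-j+1}+\dots+\nu_m<\deg q$, and $q$ is not critical.

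*Part 3.* The upper bound follows from part 2, and $N_*\ge n+m$ follows from Theorem 2.

Let $r$ be universal and of finite order, and let $\mathcal L$ be the module of rows $q$ with $q(\partial)r=0$. Take a row-reduced basis $Q$ of $\mathcal L$ with degrees $k_1\le\dots\le k_m$. The quotient by $\mathcal L$ is isomorphic to $\mathcal R$, which was shown above to be cyclic. Thus $\sum k_j=\operatorname{ord}r$, and $\operatorname{rank}Q(s)\ge m-1$ for all complex $s$. It suffices to prove $2k_j>(j-2)\nu$ for $j\ge3$ and to sum over $j$.

Suppose that $k=k_j\le(j-2)\nu/2$, and put $\delta=(j-1)\nu\ge2k+\nu$. Each $q\in\mathcal L$ with $\deg q\le\delta$ defines a map $z\mapsto qz$ on columns of degree less than $\nu$. Choose $q$ so that this map has the largest rank, and let $\mathcal K$ and $\mathcal V$ be its kernel and image. Then
$$q'\mathcal K\subseteq\mathcal V\quad\text{for all }q'\in\mathcal L\text{ with }\deg q'\le\delta, \tag{A6}$$
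since otherwise $q+tq'$ would have larger rank for small $t\neq0$.

As $q$ is not critical, (4) gives $\dim\mathcal V<\delta$, so $\dim\mathcal K>(m-j+1)\nu$. Therefore at least $m-j+2$ columns of the minimal basis $N$ of $\ker q$ lie in $\mathcal K$. They are independent at every $s$, while the first $j$ rows of $Q$ have rank at least $j-1$. So the product of these rows and columns is a nonzero matrix at every $s$. The same holds for their leading coefficients.

Consider the span of the polynomials $q'z$ with $q'\in\mathcal L$, $\deg q'\le k$ and $z\in\mathcal K$. By the above, it has no common zero and contains a polynomial $f_1$ of the largest possible degree $k+\nu-1$. Choose $f_2$ in this span coprime to $f_1$.

Since $\delta-k\ge\deg f_1$, every polynomial of degree less than $\delta+\nu$ equals $t_1f_1+t_2f_2$ with $\deg t_i\le\delta-k$. By (A6) all these polynomials lie in $\mathcal V$. This contradicts $\dim\mathcal V<\delta$. ∎

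### Proof of Theorem 3

Three classical devices are combined. The first is the exact finite-interval transform with boundary terms (Pintelon et al., 1997). The second is the integral-geometric bound for the length of a rational curve (Wegert and Trefethen, 1994). The third is the integration by parts behind Koksma's inequality (Kuipers and Niederreiter, 1974).

Assume $H\not\equiv0$, since otherwise $w=0$. In this proof hats denote Laplace transforms of signals restricted to $[0,T]$. Then
$$\hat y=H\hat r+a^{\mathrm T}(sI-A_c)^{-1}\big(x(0)-e^{-sT}x(T)\big),$$
$$(s+\beta)\hat r=\int_{(0,T)}e^{-st}(dr+\beta r\,dt)+r(0^+)-e^{-sT}r(T^-).$$
Hence, except at finitely many $\omega$,
$$\hat y(\mathrm i\omega)=U(\mathrm i\omega)E(\omega),\qquad U(s)=\frac{p(s)}{(s+\beta)\det(sI-A_c)} .$$
Here $p$ is a polynomial row of length $m+2$ and degree at most $n$. The middle block of $U$ is $H/(s+\beta)$, so $\|U\|^2\ge w$. The boundary values $x(0)$ and $x(T)$ enter only the first and last entries, and no bound on them is needed.

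Let $P(\omega)=U^*U/\|U\|^2$. After the common factor of the entries of $p$ is cancelled, $P$ is a smooth rank-one orthogonal projector on all of $\mathbb R$. We have
$$|\hat y|^2\ge w\operatorname{tr}(PEE^*). \tag{A7}$$

The curve $P$ lies on the unit sphere of the real space of Hermitian matrices with the Frobenius norm. By the spherical Crofton formula, its length is $\pi$ times the expected number of zeros of $\operatorname{tr}(YP(\omega))$, where $Y$ is uniform on that sphere (Edelman and Kostlan, 1995). These zeros are roots of the real polynomial $p(\mathrm i\omega)Yp(\mathrm i\omega)^*$. It has degree at most $2n$ and is almost surely nonzero. So the length is at most $2\pi n$.

The derivative $P'$ has rank at most two. Its trace norm $\|\cdot\|_{\rm tr}$ therefore satisfies
$$\int_{\mathbb R}\|P'\|_{\rm tr}\,d\omega\le2\sqrt2\,\pi n<9n.$$

For $[\omega_1,\omega_2]\subseteq\mathcal I$ put $R(\omega)=\int_{\omega_1}^\omega(EE^*-I)$, so that $\|R\|\le\mathcal D$. Integration by parts gives
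$$\Big|\int_{\omega_1}^{\omega_2}\operatorname{tr}(wPR')\,d\omega\Big|\le\mathcal D\Big(\sup w+\int_{\omega_1}^{\omega_2}\|(wP)'\|_{\rm tr}\,d\omega\Big)\le\mathcal D\,(\operatorname{Var}w+10n\sup w).$$
Since $\operatorname{tr}P=1$, exhausting $\mathcal I$ by such intervals yields
$$\int_{\mathcal I}w\operatorname{tr}(PEE^*)\,d\omega\ge2\pi\alpha. \tag{A8}$$
Now (A7) and Plancherel's theorem give (6).

With the perturbed input, $\hat y=UE+H\widehat{\delta r}$, where $U$ is formed from the actual boundary states. Multiplication by $\sqrt w/\|U\|\le1$ gives
$$\sqrt{w\operatorname{tr}(PEE^*)}\le|\hat y|+\sqrt{w\,(\omega^2+\beta^2)}\;\|\widehat{\delta r}\| .$$
Then (A8) and the triangle inequality in $L_2(\mathcal I)$ give (7). ∎

*Discrepancy of (8).* Here $E=(e^{-\mathrm ik\tau\omega})_{k=0}^{m+1}$, so $EE^*-I$ integrates to zero over each period $2\pi/\tau$. Over a part of a period, the integrals of $EE^*$ and of $I$ both lie between $0$ and $(2\pi/\tau)I$. Hence $\mathcal D\le2\pi/\tau$.

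### Proof of Theorem 4

Define $v$ as before and put $\Psi=\operatorname{col}(x,v)$, so that $\Phi=J\Psi$. The signal $\Psi^\circ=\operatorname{col}(x-x_f,v)$ satisfies the first two equations of (A1) without disturbance, but with the reference $r+\delta r$, where $\delta r=\hat K_r^{-1}\tilde K_xx_f$. By (A1), the transfer matrix from this reference to $\Psi^\circ$ is $ZS^{-1}$, where $S=I-\hat K_r^{-1}\tilde\theta^{\mathrm T}Z$.

Fix $c$ with $c^{\mathrm T}Wc=1$ and put $y=c^{\mathrm T}\Psi^\circ$. Then $HS=c^{\mathrm T}Z$, so $\|H\|\ge\|c^{\mathrm T}Z\|/\kappa$ on the imaginary axis. Theorem 3 therefore applies on $\mathcal I=\mathbb R$ with
$$w=\frac{\|c^{\mathrm T}Z(\mathrm i\omega)\|^2}{\kappa^2(\omega^2+\beta^2)},\qquad\frac1{2\pi}\int_{\mathbb R}w\,d\omega=\frac1{\kappa^2},\qquad\sup w\le\frac{\vartheta}{\kappa^2}.$$
The rational function $w$ takes each positive value at most $2n+2$ times. Hence $\operatorname{Var}w\le(2n+2)\sup w\le4n\sup w$, and
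$$\alpha\ge\kappa^{-2}(1-14n\vartheta/\tau).$$
For $f=0$ this is (9). For unit steps, apply Theorem 3 with its parameter $\beta$ set to zero and the same $w$.

In the disturbed case, (7) and $\Psi=\Psi^\circ+\operatorname{col}(x_f,0)$ give
$$\kappa\|c^{\mathrm T}\Psi\|_2\ge\sqrt{1/2}-\eta>\tfrac12 .$$
Thus $\mathcal G=\int_0^T\Phi\Phi^{\mathrm T}dt\ge W_*/(4\kappa^2)$.

The least-squares error is $\big(\int_0^Tf\Phi^{\mathrm T}dt\big)\mathcal G^{-1}$. By Bessel's inequality, its product with $\mathcal G^{1/2}$ has Frobenius norm at most $\|f\|_2$. This gives (10). ∎

### Proof of Theorem 5

Some unit vector $b$ satisfies $\|b^{\mathrm T}r\|_2^2\le\|r\|_2^2/m$. Taking $H=b^{\mathrm T}$ gives $\alpha_*\le1$.

*Long experiments.* Use (8) with $\tau\ge70n/\beta$, so that $\|r\|_2^2\le m/(2\beta)$. Theorem 3 with $\mathcal I=[-\beta,\beta]$ and $w=1/(4\beta^2)$ gives
$$\|y\|_2^2\ge\frac1{4\beta^2}\Big(\frac\beta\pi-\frac{10n}\tau\Big)\ge\frac1{24\beta}.$$
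Hence $\alpha_*\ge1/12$.

*Short experiments.* Rescale time so that $\beta=1$, and fix $r$. Let $\hat r$ be the Laplace transform of its restriction to $[0,T]$. Put
$$k=\lceil n/2\rceil,\qquad M=m(n-k+1)-1\ge mn/4.$$
As in Hermite–Padé approximation, counting coefficients gives a nonzero row $q$ of degree at most $n-k$ such that $q\hat r$ vanishes to order at least $M$ at $s=1$.

Divide out any common zeros of $q$ on the imaginary axis. Let $d$ be a Hurwitz polynomial with $|d(\mathrm i\omega)|=\|q(\mathrm i\omega)\|$. Let $F_k$ be the Butterworth filter of order $k$, for which $|F_k(\mathrm i\omega)|^2=1/(1+\omega^{2k})$. The row $H=F_kq/d$ has a realization of order $n$ and satisfies the passband condition. Take $x(0)=0$.

With $z=(1-s)/(1+s)$, we have $q\hat r/d=z^M\hat g$ for some $g\in L_2(0,\infty)$ of norm at most $\|r\|_2$. Plancherel's theorem on the line $\operatorname{Re}s=\sigma>0$ gives
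$$\|y\|_2\le e^{\sigma T}\sup_{\operatorname{Re}s=\sigma}|F_kz^M|\;\|r\|_2 .$$
On this line $|F_k|\le1$ and $|z|\le1$. If $|s|\ge3$, then $|F_k|\le2^{-k}$, because the poles of $F_k$ lie on the unit circle. If $|s|\le3$, then
$$|z|^2=1-\frac{4\sigma}{|1+s|^2}\le e^{-\sigma/4}.$$

Choose $\sigma=4k/M$. The supremum is then at most $e^{-k/2}$, and $T\le M/16$ gives $e^{\sigma T}\le e^{k/4}$. Thus $\|y\|_2^2\le e^{-k/2}\|r\|_2^2\le e^{-n/4}\|r\|_2^2$. ∎

### Proof of Theorem 6

If $c^{\mathrm T}\bar\Phi+c_0e^{-lt}=0$ on an interval $[0,t]$, applying $\partial+l$ gives $c^{\mathrm T}\Phi=0$ there. Conversely, $c^{\mathrm T}\Phi=0$ implies $c^{\mathrm T}\bar\Phi=0$. So $\bar\varphi$ is FE on $[0,t]$ exactly when $\Phi$ is, for every $l$. As FE on $[0,t]$ persists on slightly shorter intervals, $\Omega(t)>0$ if and only if $\Phi$ is FE on $[0,t]$.

Suppose that a critical row annihilates $r$ on $(0,\infty)$. The proof of Theorem 1 gives a frozen trajectory that is never FE. It solves (11) with $\Omega\equiv0$. If (A2) is solvable for $D$, it is also solvable for $2D$, and at most one of these two plants has $\tilde\theta(0)=0$. For the other, $\tilde\theta$ is a nonzero constant, so statement 1 fails.

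Suppose now that statement 2 holds. The rows of degree at most $n$ with $q(\partial)r=0$ on $(0,T)$ form a finite-dimensional space that decreases with $T$. It is therefore constant from some finite $T$ on. For this $T$, the reference is universal on $[0,T]$ by Theorem 1.

If $\Omega(T)$ were zero, the gains would be frozen on $[0,T]$ and $\Phi$ would be FE there, which is a contradiction. Since $\Omega$ is nondecreasing, (11) gives
$$\|\tilde\theta(t)\|\le\|\tilde\theta(0)\|\,e^{-\gamma_1\max\{t-T,\,0\}}. \tag{A9}$$

The tracking error $e=x-x_{ref}$ obeys
$$\dot e=(A_{ref}+B\tilde K_x)e+B\tilde\theta^{\mathrm T}\operatorname{col}(x_{ref},r).$$
Let $\|e^{A_{ref}t}\|\le c_1e^{-a_1t}$. By Gronwall's inequality and (A9), the transition matrix of the homogeneous part from $t'$ to $t$ has norm at most
$$c_1\exp\!\big(c_1\|B\|\,\|\tilde\theta(0)\|\,(T+1/\gamma_1)\big)\,e^{-a_1(t-t')}.$$
Variation of constants and (A9) now give the stated bound for any $0<\lambda<\min\{a_1,\gamma_1\}$. ∎
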